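# A Complexity Dichotomy for Nonconvex QSDP with a Fixed Block Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial algorithms for quadratic semidefinite programming (QSDP) assume a convex objective. We determine when convexity can be dropped for problems that have no linear constraints and whose quadratic term applies a fixed rational operator to every block of the variable. We assume that this term is nonnegative on the semidefinite cone, and that each instance comes with a bound on its level set. The problem can be solved to any accuracy in polynomial time if the term is convex, if it is $\mathrm{Tr}(HXHX)$ for one symmetric and possibly indefinite $H$, or if it vanishes on rank-one matrices. For every other operator the problem is strongly NP-hard. We also study approximation for the operators $\sum_{i=1}^l H_i^{\mathrm T}XH_i$. Without linear constraints, and for fixed $l$, a greedy algorithm achieves the factor $2l$. With linear constraints, a positive semidefinite linear term and $k$-sectorial coefficients, $k>1$, one convex QSDP gives the factor $(1+k^2)/2$, and any smaller factor is NP-hard.

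**Keywords:** semidefinite programming, quadratic term, hidden convexity, dichotomy, completely positive operator

**AMS subject classification:** 90C22, 90C26, 90C60

## 1. Introduction

A quadratic semidefinite program has the form

$$\min\ f(X)=\langle\varphi(X),X\rangle+2\langle C,X\rangle \tag{1.1}$$
$$\text{s.t.}\quad \langle A_j,X\rangle=b_j,\quad j=1,\dots,m,\qquad X\succeq0. \tag{1.2}$$

Here $X$, $C$ and the $A_j$ are real symmetric matrices, $\varphi$ is a linear operator, and $\langle X,Y\rangle=\mathrm{Tr}(X^{\mathrm T}Y)$. We write $\|\cdot\|$ for the associated norm.

Nie and Yuan [17] solve this problem in $O(\sqrt n\log(1/\varepsilon))$ iterations when $\varphi$ is positive semidefinite. Later methods, such as [15, 21], make the same assumption. As examples of operators that satisfy it, [17] offers the sums of congruences

$$\varphi(X)=\sum_{i=1}^l H_i^{\mathrm T}XH_i, \tag{1.3}$$

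and it shows, in reply to a referee, that there are others. In fact neither class contains the other. If $H=\mathrm{diag}(1,-1)$ and $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, then $\langle HXH,X\rangle=-2$. What (1.3) does guarantee is nonnegativity on the cone:

$$\langle\varphi(YY^{\mathrm T}),YY^{\mathrm T}\rangle=\sum_{i=1}^l\|Y^{\mathrm T}H_iY\|^2 . \tag{1.4}$$

For which operators is convexity really needed? Linear constraints allow one to embed concave minimization over a polytope, which is NP-hard [18]. We therefore ask the question for $m=0$, where any difficulty must come from the operator and the cone.

To speak of the complexity of one operator, we let it act on blocks. Fix a linear operator $\varphi$ on $\mathbb R^{p\times p}$ with rational coefficients. For a symmetric matrix $X$ of order $pN$ with $p\times p$ blocks $X_{ab}$, put

$$q(X)=\sum_{a,b=1}^N\langle\varphi(X_{ab}),X_{ab}\rangle . \tag{1.5}$$

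For (1.3) this means replacing each $H_i$ by $I_N\otimes H_i$. Our problem is

$$(\mathrm P_\varphi)\qquad \min\ f(X)=q(X)+2\langle C,X\rangle\quad\text{s.t.}\quad X\succeq0 .$$

If $q$ is negative somewhere on the cone, then the problem is unbounded for all large $N$ and all $C$. We exclude this case.

**Assumption 1.** For every $N$ and every $X\succeq0$ of order $pN$, we have $q(X)\ge0$.

An instance consists of $N$, a rational matrix $C$ and rational numbers $\rho,\varepsilon>0$, with the promise that

$$X\succeq0,\quad f(X)\le0\quad\Longrightarrow\quad \mathrm{Tr}\,X\le\rho . \tag{1.6}$$

To *solve* it is to find $X\succeq0$ with $f(X)\le\min f+\varepsilon$. Polynomial time refers to the bit model, so the dependence on the accuracy is through $\log(1/\varepsilon)$. The following theorem is our main result.

**Theorem 2.** Let $\varphi$ satisfy Assumption 1. Problem $(\mathrm P_\varphi)$ can be solved in polynomial time if one of the following holds for all $N$:

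1. $q$ is convex;
2. $q(X)=\mathrm{Tr}\big((I_N\otimes H)X(I_N\otimes H)X\big)$ for a symmetric $H\in\mathbb R^{p\times p}$;
3. $q$ vanishes on all symmetric matrices of rank one.

For every other $\varphi$, it is NP-hard to compute the optimal value within an additive error of $1$. This holds even when $C$ is an integer matrix and its entries and $\rho$ are bounded by a polynomial in $N$.

In case 3 the solution is always $X=0$. So, unless P = NP, case 2 with an indefinite $H$ is the only nontrivial tractable exception to convexity. For sums of congruences, Assumption 1 holds automatically and the cases are easy to test.

**Corollary 3.** Let $\varphi$ be given by (1.3) with fixed rational $H_i$. Then $(\mathrm P_\varphi)$ can be solved in polynomial time if $\langle\varphi(Z),Z\rangle\ge0$ for all $Z\in\mathbb R^{p\times p}$, if all $H_i$ are multiples of one symmetric matrix, or if all $H_i$ are skew-symmetric. Otherwise it is strongly NP-hard.

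For example, take the single coefficient

$$H=\begin{pmatrix}1&k\\-k&1\end{pmatrix}. \tag{1.7}$$

The problem is convex for $0\le k\le1$. For every rational $k>1$ it is strongly NP-hard, although $q(X)\ge\|X\|^2$ on the cone.

Earlier hardness results for quadratic problems place the hard instance in the quadratic form or in the constraints. See [16, 18] for polyhedra, [8] for sums of congruences with many terms, and [14] for sets of projectors. Here the form is fixed and there are no linear constraints, so the whole instance must be encoded in $C$. If $X$ were required to be block diagonal, the problem would split into $N$ problems of fixed size.

We know of no earlier classification of this kind for QSDP. The closest in spirit is the classification of local Hamiltonians by Cubitt and Montanaro [5]. Our use of second-order perturbations to create interactions follows the idea of the gadgets in [5, 11]. Case 2 has a classical closed form for definite $H$ [10], and for indefinite $H$ it is related to the trace minimization principle of [13]. The main content of Theorem 2 is that there are no further tractable cases.

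We proceed in five sections. Section 2 gives a normal form for $q$ and describes its restrictions to faces of the cone. Section 3 finds a restriction that lies exactly on the boundary of convexity, and computes its kernel. Section 4 uses this kernel to encode the maximum cut problem. Section 5 gives a greedy algorithm and completes the proof of Theorem 2. Section 6 determines an exact approximation threshold for problems with linear constraints.

## 2. The normal form and its compressions

Since $X_{ba}=X_{ab}^{\mathrm T}$, we may replace $\varphi$ in (1.5) by the self-adjoint operator $L$ defined by

$$2\langle L(Z),Z\rangle=\langle\varphi(Z),Z\rangle+\langle\varphi(Z^{\mathrm T}),Z^{\mathrm T}\rangle .$$

This operator commutes with transposition. The form $q$ is convex for all $N$ if and only if $L\succeq0$. To see necessity, take $N=2$ and zero diagonal blocks.

**Lemma 4.** There are signs $\sigma_i=\pm1$ and linearly independent matrices $H_1,\dots,H_d$, symmetric for $i\le e$ and skew-symmetric for $i>e$, such that

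$$L(Z)=\sum_{i=1}^d\sigma_iH_iZH_i^{\mathrm T}. \tag{2.1}$$

*Proof.* Take a basis $E_i$ of $\mathbb R^{p\times p}$ with $E_i^{\mathrm T}=s_iE_i$, where $s_i=\pm1$. There is a unique expansion $L(Z)=\sum_{i,j}Q_{ij}E_iZE_j^{\mathrm T}$. Commutation with transposition gives $Q_{ij}=Q_{ji}$, and self-adjointness gives $Q_{ij}=s_is_jQ_{ij}$. Thus $Q$ is symmetric and has two diagonal blocks. Diagonalizing these blocks gives (2.1). □

In sections 2–4, $H=(H_1,\dots,H_d)$ denotes this normal form. A *tuple of order $s$* is a list $G=(G_1,\dots,G_d)$ of $s\times s$ matrices, symmetric for $i\le e$ and skew-symmetric for $i>e$. Operations on tuples are taken componentwise. Put

$$L_G(Z)=\sum_i\sigma_iG_iZG_i^{\mathrm T},\qquad q_G(X)=\sum_{a,b}\langle L_G(X_{ab}),X_{ab}\rangle ,$$

where $X$ may have any number of $s\times s$ blocks. The operator $L_G$ is self-adjoint and commutes with transposition. For every rectangular matrix $V$ with $s$ rows,

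$$\langle L_{V^{\mathrm T}GV}(Z),Z\rangle=\langle L_G(VZV^{\mathrm T}),VZV^{\mathrm T}\rangle . \tag{2.2}$$

We call $V^{\mathrm T}(I_M\otimes H)V$ a *compression*, where $M\ge1$ and $V\in\mathbb R^{pM\times s}$ are arbitrary. Let $\mathcal T_s$ be the set of compressions of order $s$. This is a conic version of Arveson's matrix range [1].

A tuple of order one is a vector $h\in\mathbb R^e$, padded with zeros. For a symmetric matrix $P$, we write $hP$ for the tuple $(h_iP)$.

**Lemma 5.** The set $\mathcal T_s$ is a convex cone with nonempty interior in the space of tuples of order $s$. If $G\in\mathcal T_s$, then $V^{\mathrm T}GV$ and $I_N\otimes G$ are compressions, and $q_G(X)\ge0$ for $X\succeq0$. If $h\in\mathcal T_1$ and $P\succeq0$, then $hP$ is a compression.

*Proof.* Stacking two matrices $V$ adds the corresponding compressions, so $\mathcal T_s$ is a convex cone.

Suppose that a tuple $F$ is orthogonal to $\mathcal T_s$. Then $\sum_i\langle F_i,V^{\mathrm T}H_iV\rangle=0$ for all $V$, so the symmetric matrix $\sum_iF_i\otimes H_i$ is zero. Linear independence gives $F=0$. Hence the cone spans the space and has interior points.

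The closure properties follow from the definition. Nonnegativity follows from (2.2) and Assumption 1. For the last claim, write $P$ as a sum of positive semidefinite matrices of rank one. □

## 3. A convex compression and its kernel

In this section and the next, $\varphi$ satisfies none of the three conditions of Theorem 2. If $e=0$, condition 3 holds. If $d=e=1$, Assumption 1 forces $\sigma_1=1$, and condition 2 holds. Therefore

$$e\ge1,\qquad d\ge2,\qquad L_H\not\succeq0 .$$

Write $[h,h']=\sum_{i\le e}\sigma_ih_ih_i'$. By Lemma 5, $[h,h]\ge0$ on $\mathcal T_1$. The inequality is strict at every nonzero interior point, because the gradient of this nondegenerate form vanishes only at zero. Once $h$ is chosen, we define

$$B(G)=\sum_{i\le e}\sigma_ih_iG_i .$$

**Lemma 6.** There are $h\in\mathcal T_1$ with $[h,h]=1$ and a compression $G$ such that $B(G)\succ0$ and $L_G\not\succeq0$.

*Proof.* First suppose that $[h',h'']\ge0$ for all $h',h''\in\mathcal T_1$. Choose any $h\in\mathcal T_1$ with $[h,h]=1$. Then $y^{\mathrm T}B(H)y=[h,y^{\mathrm T}Hy]\ge0$ for all $y$. So $G=H+thI$ works for small $t>0$.

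Next suppose that $[h',h'']<0$ for some pair and that $e\ge2$. By perturbing and scaling, we may assume that $h'$ and $h''$ are linearly independent interior points with $[h',h']=[h'',h'']=1$. Their sum is a nonzero interior point, so $1+[h',h'']>0$. Let $h$ be the normalized sum and let $G_i=\mathrm{diag}(h_i',h_i'')$. Then

$$B(G)=\mathrm{diag}([h,h'],[h,h''])\succ0,$$

and $[h',h'']$ is a negative eigenvalue of $L_G$.

Finally suppose that such a pair exists and that $e=1$. Then $\sigma_1=1$ and $\mathcal T_1=\mathbb R$. Take $h=1$. By Lemma 5 we may add any symmetric matrix to the first component of a compression. Hence $G=(tI,H_2,\dots,H_d)$ is a compression. The symmetric matrix $\sum_{i\ge2}\sigma_iH_i\otimes H_i$ is nonzero and has trace zero, so it has a negative eigenvalue. Thus $L_G\not\succeq0$ for small $t>0$. □

We fix this $h$. The next lemma is the main step of the proof. It shows that every operator has a compression on the boundary of convexity whose kernel has the same simple structure.

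**Lemma 7.** There are a tuple $G$ of some order $s$, a number $t_0\in(0,1/2]$, a matrix $R\succ0$ with $\mathrm{Tr}\,R=1$, and a subspace $\mathcal W\subset\mathbb R^{s\times s}$ with the following properties.

(a) $B(G)=I$, and both $G$ and $G-t_0hI$ are compressions.

(b) $L_G\succeq0$, and its kernel is $R^{1/2}\mathcal W$.

(c) $R$ commutes with all elements of $\mathcal W$. The space $\mathcal W$ is closed under transposition and under products of three elements.

(d) $\mathcal W$ contains a nonzero symmetric matrix, and every symmetric $W\in\mathcal W$ satisfies $W^2=\mathrm{Tr}(RW^2)\,I$.

*Proof.* Let $\mathcal N_s$ be the set of interior points $G$ of $\mathcal T_s$ with $B(G)=I$, and let $\lambda(G)$ be the least eigenvalue of $L_G$. Perturb the tuple of Lemma 6 into the interior and apply the congruence by $B(G)^{-1/2}$. By (2.2), this gives a point of some $\mathcal N_s$ with $\lambda\le0$. Choose $s$ minimal with this property.

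*Choice of $G$.* If $B(F)=0$, then $L_{hI+F}=\mathrm{id}+L_F$. Consequently

$$\lambda(hI+rF)=1+r^2\lambda(F). \tag{3.1}$$

The set $\mathcal N_s$ is open in the affine space $\{B=I\}$, so (3.1) shows that it contains a nonempty open set on which $\lambda<0$. Since $\lambda$ is locally Lipschitz, Rademacher's theorem gives a point $hI+F$ of this set where the restriction of $\lambda$ to $\{B=I\}$ is differentiable.

Choose $r\in(0,1)$ such that $G=hI+rF$ satisfies $\lambda(G)=0$. Then $G\in\mathcal N_s$ by convexity, since $hI\in\mathcal T_s$. By (3.1), the restriction of $\lambda$ is also differentiable at $G$. Property (a) holds for small $t_0$.

*The gradient identity.* Let $\mathcal K\ne\{0\}$ be the kernel of $L_G$. For a unit matrix $Z\in\mathcal K$, consider the function $g_Z(G')=\langle L_{G'}(Z),Z\rangle$. It dominates $\lambda$ and equals it at $G$. Hence its derivatives at $G$ along $\{B=I\}$ do not depend on $Z$.

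By (2.2) and $L_G(Z)=0$, its derivative in every direction $E^{\mathrm T}G+GE$ is zero. Such a direction changes $B$ by $E^{\mathrm T}+E$, so the two kinds of directions span all tuples. Therefore the whole gradient of $g_Z$ at $G$ is independent of $Z$. Its components are $\sigma_i(ZG_iZ^{\mathrm T}+Z^{\mathrm T}G_iZ)$.

Call $Z\in\mathcal K$ *pure* if it has norm one and is symmetric or skew-symmetric. Pure elements span $\mathcal K$. For pure $Z$ and $Z'$ we have shown that

$$ZG_iZ^{\mathrm T}=Z'G_iZ'^{\mathrm T},\qquad i=1,\dots,d. \tag{3.2}$$

Since $B(G)=I$, the matrix $R=ZZ^{\mathrm T}$ is the same for all pure $Z$, and its trace is one. It equals $\pm Z^2$, so it commutes with every pure element and hence with all of $\mathcal K$.

*Pure elements are nonsingular.* Let the columns of $V$ be an orthonormal basis of the range of a pure $Z$, and let $s'$ be their number. The linear map $G'\mapsto V^{\mathrm T}G'V$ is onto the tuples of order $s'$, so it takes interior points of $\mathcal T_s$ to interior points of $\mathcal T_{s'}$. Thus $V^{\mathrm T}GV\in\mathcal N_{s'}$. By (2.2), $\lambda(V^{\mathrm T}GV)\le0$. Minimality gives $s'=s$, and so $R\succ0$.

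*Products.* Put $\mathcal W=R^{-1/2}\mathcal K$. For pure $Z$, the matrix $W=R^{-1/2}Z$ is orthogonal and $W^{-1}=\pm W$. For pure $Z$ and $Z'$, equation (3.2) shows that $O=Z^{-1}Z'$ is orthogonal and satisfies $OG_iO^{\mathrm T}=G_i$. So $O$ commutes with every $G_i$, which gives $L_G(Z''O)=L_G(Z'')O$ and $\mathcal KO\subset\mathcal K$. Since $O=\pm WW'$, property (c) follows by linearity.

The identity in (d) follows from $Z^2=\|Z\|^2R$ for symmetric $Z\in\mathcal K$. It may happen that all elements of $\mathcal W$ are skew-symmetric. In that case replace $G$, $R$ and $\mathcal W$ by $I_2\otimes G$, $\frac12I_2\otimes R$ and $\mathbb R^{2\times2}\otimes\mathcal W$. Properties (a)–(c) are preserved. The symmetric elements are now the matrices $\begin{pmatrix}0&W\\-W&0\end{pmatrix}$, and their squares are multiples of $I$. □

For fixed dimensions, the conclusions of Lemmas 4 and 7 form a first-order statement over the reals with rational coefficients. By Tarski's theorem we may therefore assume that all the objects in them, including the matrices $V$ that realize the two compressions, have algebraic entries. They depend only on $\varphi$.

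Since $B(G)=I$ and $[h,h]=1$, expansion gives

$$q_{G-thI}(X)=q_G(X)-(2t-t^2)\|X\|^2 . \tag{3.3}$$

Taking $t=t_0$ and using Lemma 5, we obtain

$$q_G(X)\ge t_0\|X\|^2\qquad\text{for all }X\succeq0 . \tag{3.4}$$

## 4. The reduction from maximum cut

Let a graph with $n$ vertices be given, and let $\gamma$ be the size of its maximum cut. Computing $\gamma$ is NP-hard [7]. We express $\gamma$ first by a problem on spheres, then by a problem on the kernel of $q_G$, and finally by $(\mathrm P_\varphi)$.

Give $\mathcal W$ the inner product $(W,W')=\mathrm{Tr}(RW^{\mathrm T}W')$ and the norm $|W|$. Call a symmetric element of norm one a *spin*. By Lemma 7(d), spins are symmetric orthogonal matrices.

Fix an orthonormal basis $S_0,E_1,\dots,E_r$ of the space of symmetric elements of $\mathcal W$; possibly $r=0$. By Lemma 7(c), the map $\theta(S)=S_0SS_0$ is an orthogonal involution of this space, and it fixes $S_0$. For spins $S_1,\dots,S_N$, consider

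$$\Phi(S)=\sum_{i<j}w_{ij}^2\big(1-(\theta S_i,S_j)\big)+\sum_i(P_i,S_i), \tag{4.1}$$

where the $w_{ij}=w_{ji}$ are real weights and the $P_i\in\mathcal W$ are symmetric.

**Lemma 8.** Let $N=n(1+2r)$. One can choose weights of size $O(n)$ and matrices $P_i$ of norm $O(n^2)$ such that

$$\max\Phi=\Phi_0+2\gamma,\qquad \Phi_0=18(1+\sqrt2)\,rn^3 .$$

*Proof.* Take one spin $S_v$ for each vertex, and give each edge the weight $1$. Put $w=3n$. For each vertex $v$, each $a\le r$ and each sign, add a spin that is joined only to $v$, with weight $w$ and with $P=\pm w^2\theta E_a$. All other data are zero.

The best contribution of such an added spin is $w^2(1+|S_v\mp E_a|)$. With $u=(E_a,S_v)$, the two signs together contribute

$$w^2\big(2+\sqrt{2-2u}+\sqrt{2+2u}\big)\le w^2\big(2+2\sqrt2-u^2/3\big),$$

and equality holds at $u=0$.

Let $u_v$ be the norm of the component of $S_v$ orthogonal to $S_0$, and let $x_v=\pm1$ be the sign of $(S_v,S_0)$, chosen arbitrarily if this is zero. For any two vertices,

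$$|(\theta S_v,S_{v'})-x_vx_{v'}|\le u_v^2+u_{v'}^2+u_vu_{v'}\le\tfrac32(u_v^2+u_{v'}^2).$$

It follows that

$$\Phi\le\Phi_0+\sum_{\text{edges }vv'}(1-x_vx_{v'})-\Big(\frac{w^2}3-\frac{3n}2\Big)\sum_vu_v^2\le\Phi_0+2\gamma .$$

Equality is attained with $S_v=\pm S_0$ chosen according to a maximum cut. □

From now on, $O^*(x)$ denotes a quantity whose norm is at most $x$ times a polynomial in $N$. The polynomial depends only on $\varphi$. We use three small parameters $\eta$, $\delta$ and $1/\kappa$, each of which is assumed to lie below a suitable inverse polynomial in $N$.

Let $\mathcal W_N$ be the space of symmetric $N\times N$ block matrices with blocks in $\mathcal W$. By Lemma 7(c), it contains every odd polynomial in each of its elements. Define

$$X_0=\mathrm{diag}(1,\dots,N)\otimes R^{1/2},\qquad T(U)_{ij}=\sqrt{ij}\,R^{1/2}U_{ij}.$$

The matrices $T(U)$ with $U\in\mathcal W_N$ are exactly the symmetric matrices on which $q_G$ vanishes.

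**Lemma 9.** For $U\in\mathcal W_N$, we have $X_0+T(U)\succeq0$ if and only if $U^2\preceq I$.

*Proof.* The matrix $X_0+T(U)$ is congruent to $I+U$. So it suffices to show that $U\succeq-I$ implies $U\preceq I$.

Suppose that $U\succeq-I$ has an eigenvalue $\nu>1$. Then $-\nu$ is not an eigenvalue. Hence the spectral projector $\Pi$ of $\nu$ is an odd polynomial in $U$, and it belongs to $\mathcal W_N$. The matrix $T(\Pi)$ is nonzero and positive semidefinite, and $q_G$ vanishes on it. This contradicts (3.4). □

Using the data of Lemma 8, define $F\in\mathcal W_N$ and a symmetric block matrix $D$ by

$$F_{ii}=\eta^2P_i,\qquad F_{ij}=\eta\,|i-j|\,w_{ij}S_0\quad(i\ne j),\qquad D_{ij}=\frac{R^{1/2}F_{ij}}{\sqrt{ij}} .$$

Let

$$\Theta=\max\big\{\|T(U)\|^2+2\langle D,T(U)\rangle:\ U\in\mathcal W_N,\ U^2\preceq I\big\}. \tag{4.2}$$

**Lemma 10.** We have $\Theta=\sum_{i=1}^Ni^2+2\eta^2\max\Phi+O^*(\eta^3)$.

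*Proof.* For feasible $U$, put

$$\nu_i=1-\sum_j|U_{ij}|^2=\mathrm{Tr}\big(R\,(I-U^2)_{ii}\big)\ge0 .$$

Since $\|T(U)\|^2=\sum_{i,j}ij\,|U_{ij}|^2$, the objective of (4.2) minus $\sum_ii^2$ equals

$$-\sum_ii^2\nu_i+\sum_{i<j}\Big(-(j-i)^2|U_{ij}|^2+4\eta(j-i)w_{ij}(S_0,U_{ij})\Big)+2\eta^2\sum_i(P_i,U_{ii}). \tag{4.3}$$

Let $U$ be a maximizer. Comparison with $I_N\otimes S_0$ shows that (4.3) is at least $-O^*(\eta^2)$. Therefore

$$\sum_i\nu_i+\sum_{i<j}|U_{ij}|^2\le O^*(\eta)\Big(\sum_{i<j}|U_{ij}|^2\Big)^{1/2}+O^*(\eta^2).$$

So $U_{ij}=O^*(\eta)$ for $i\ne j$, and $\nu_i=O^*(\eta^2)$. The matrix $I-U^2$ is positive semidefinite with trace $O^*(\eta^2)$, so it is itself $O^*(\eta^2)$.

The spin $S_i=U_{ii}/|U_{ii}|$ differs from $U_{ii}$ by $O^*(\eta^2)$. The $(i,j)$ block of $U^2$ then gives

$$S_iU_{ij}+U_{ij}S_j=O^*(\eta^2). \tag{4.4}$$

The map $W\mapsto S_iWS_j$ is an orthogonal involution of $\mathcal W$. Hence $\Pi_{ij}(W)=\frac12(W-S_iWS_j)$ is an orthogonal projector, and (4.4) says that $U_{ij}=\Pi_{ij}(U_{ij})+O^*(\eta^2)$.

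We may thus replace $S_0$ by $\Pi_{ij}(S_0)$ in (4.3), with an error $O^*(\eta^3)$. After completing the square, the $(i,j)$ term is at most

$$4\eta^2w_{ij}^2\,|\Pi_{ij}(S_0)|^2=2\eta^2w_{ij}^2\big(1-(\theta S_i,S_j)\big).$$

This proves the upper bound.

For the lower bound, take any spins $S_i$ and define $U'\in\mathcal W_N$ by

$$U'_{ii}=S_i,\qquad U'_{ij}=\frac{2\eta w_{ij}}{|i-j|}\,\Pi_{ij}(S_0)\quad(i\ne j).$$

Then $S_iU'_{ij}+U'_{ij}S_j=0$, so $U'^2=I+O^*(\eta^2)$. The matrix $U=\mathrm{sign}(U')$ is an odd polynomial in $U'$ and therefore belongs to $\mathcal W_N$. It satisfies $U^2=I$ and $U=U'+O^*(\eta^2)$. All $\nu_i$ vanish, and (4.3) equals $2\eta^2\Phi(S)+O^*(\eta^3)$. □

We now move slightly across the boundary of convexity. For $0<t\le t_0/4$, put $\delta=2t-t^2$ and

$$f_\delta(X)=q_G(X-X_0)-\delta\|X-X_0\|^2-2\delta\langle D,X-X_0\rangle .$$

By (3.3), this function has the form

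$$f_\delta(X)=q_{G-thI}(X)+2\langle C_\delta,X\rangle+f_\delta(0), \tag{4.5}$$

where $C_\delta$ and $f_\delta(0)$ are $O^*(1)$. By (3.4), its quadratic part is at least $\frac12t_0\|X\|^2$ on the cone.

**Lemma 11.** We have $\min_{X\succeq0}f_\delta(X)=-\delta\Theta+O^*(\delta^{3/2})$.

*Proof.* Taking $X=X_0+T(U)$ and using Lemma 9 shows that the minimum is at most $-\delta\Theta\le0$.

Let $X$ be a minimizer. By (4.5) we have $X=O^*(1)$, and so $q_G(X-X_0)=O^*(\delta)$. Project each block of $X-X_0$ onto the kernel of $L_G$, and call the result $T$. The nonzero eigenvalues of $L_G$ are positive constants, so

$$X-X_0=T+O^*(\sqrt\delta).$$

Hence $X_0+T\succeq-O^*(\sqrt\delta)I$. Since $X_0\succeq\lambda_{\min}(R)^{1/2}I$, there is $\alpha=O^*(\sqrt\delta)$ with $X_0+(1-\alpha)T\succeq0$. By Lemma 9, the matrix $(1-\alpha)T$ comes from a feasible point of (4.2). Using $q_G\ge0$, we conclude that $f_\delta(X)\ge-\delta\big(\Theta+O^*(\sqrt\delta)\big)$. □

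*Proof of the hardness statement in Theorem 2.* It remains to pass from the compression to the original operator. Let $V_0$ and $V_1$ realize the compressions $G$ and $G-t_0hI$. Stacking $\sqrt{1-t/t_0}\,V_0$ and $\sqrt{t/t_0}\,V_1$ gives a matrix $V_t$ with

$$V_t^{\mathrm T}(I_M\otimes H)V_t=G-thI,$$

where $M$ is a constant. The norm of $V_t$ is bounded. Its singular values are bounded away from zero, because $V_t^{\mathrm T}(I_M\otimes B(H))V_t=(1-t)I$.

Let $V=I_N\otimes V_t$, let $V^+$ be its pseudoinverse, and let $\Pi=VV^+$. For a large integer $\kappa$, consider $(\mathrm P_\varphi)$ with $MN$ block rows and

$$C=(V^+)^{\mathrm T}C_\delta V^++\kappa(I-\Pi)+\Delta .$$

Here $\Delta=O^*(1/\kappa)$ is a symmetric rounding error that makes $\kappa C$ an integer matrix. The positive semidefinite matrices with range in that of $\Pi$ are the matrices $VXV^{\mathrm T}$ with $X\succeq0$. For them, (2.2) and (4.5) give

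$$f(VXV^{\mathrm T})=f_\delta(X)-f_\delta(0)+O^*(\|X\|/\kappa). \tag{4.6}$$

Let $Y\succeq0$ satisfy $f(Y)\le0$. Put $a=\mathrm{Tr}\,Y$, $b=\mathrm{Tr}((I-\Pi)Y)$ and $Y'=\Pi Y\Pi$. Assumption 1 gives $b=O^*(a/\kappa)$. Since $Y\succeq0$,

$$\|Y-Y'\|\le\sqrt{3ab}=O^*(a/\sqrt\kappa).$$

The lower bound on the quadratic part of (4.5) gives $q(Y')\ge c(a-b)^2/N$ for a constant $c>0$. Hence $q(Y)\ge ca^2/(2N)$ when $\kappa$ is large enough. Now $f(Y)\le0$ implies $a=O^*(1)$, which is the promise (1.6) with a polynomial $\rho$.

It also follows that $f(Y)\ge f(Y')-O^*(\kappa^{-1/2})$. Combining this with (4.6) and Lemmas 8, 10 and 11, we obtain

$$\min f=-f_\delta(0)-\delta\sum_{i=1}^Ni^2-2\delta\eta^2(\Phi_0+2\gamma)+O^*\big(\delta\eta^3+\delta^{3/2}+\kappa^{-1/2}\big).$$

Choose $\eta$, then $t$, then $1/\kappa$ as inverse polynomials in $N$, so that the error term is less than $\delta\eta^2/2$. Then an estimate of $\min f$ within $\delta\eta^2$ determines $\gamma$.

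Multiplying $C$ by a positive number multiplies the optimal value by the square of that number, and scales the level set by the number itself. A polynomially bounded multiple of $\kappa$ therefore makes $C$ integral and makes an error of $1$ sufficient. The fixed algebraic constants are needed only to $O(\log N)$ digits, so the reduction takes polynomial time. □

## 5. The greedy algorithm

In this section $m=0$ and $\varphi$ has the form (1.3). The matrices $H_i\in\mathbb Q^{n\times n}$ are now part of the input, and only their number $l$ is fixed. We assume that they are not all zero. Let

$$d=\dim\mathrm{span}\{H_1,H_1^{\mathrm T},\dots,H_l,H_l^{\mathrm T}\}\le2l .$$

The algorithm adds rank-one terms that do not interact in (1.4). A similar greedy choice of vectors appears in the construction of quantum codes in [12].

**Algorithm 12.** Given $\varepsilon>0$, put $\eta=\varepsilon/(3n)$ and $j=1$.

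*Step 1.* Define

$$c_j(y)=\sum_{t<j}\sum_{i=1}^l\big((y^{\mathrm T}H_iy_t)^2+(y_t^{\mathrm T}H_iy)^2\big).$$

Let $W_j$ be the subspace on which $c_j$ vanishes, and let $v_j=-\min\{f(yy^{\mathrm T}):y\in W_j\}$.

*Step 2.* Compute a rational vector $y_j$ with $c_j(y_j)\le\eta$ and $f(y_jy_j^{\mathrm T})\le-v_j+\eta$.

*Step 3.* If $j<n$, increase $j$ by one and go to step 1. Otherwise return $\widehat X=\sum_jy_jy_j^{\mathrm T}$.

For step 2 we use a theorem of Bienstock [4], which builds on Barvinok [2]. Consider a feasible problem with a rational quadratic objective and a fixed number of rational quadratic inequalities, at least one of them strictly convex. In time polynomial in the input size and $\log(1/\eta')$, one can find a point that violates each inequality by at most $\eta'$ and whose value exceeds the optimum by at most $\eta'$.

**Theorem 13.** Let $l$ be fixed and let (1.6) hold. Algorithm 12 runs in polynomial time, and its output satisfies

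$$f(\widehat X)\le\frac1d\min_{X\succeq0}f(X)+\varepsilon .$$

The minimum is nonpositive, so this is an approximation within the factor $d$.

*Proof.* Step 2 amounts to minimizing $2y^{\mathrm T}Cy+\|z\|^2$ subject to

$$z_i=y^{\mathrm T}H_iy\quad(i\le l),\qquad c_j(y)\le0,\qquad \|y\|^2+\|z\|^2\le\rho+\rho^2\sum_i\|H_i\|^2 .$$

These are $2l+2$ quadratic inequalities, and by (1.6) the last one does not change the optimal value. We apply Bienstock's theorem with a sufficiently small $\eta'$ and round $y_j$ to a grid that is the same for all $j$. The $y_j$ are uniformly bounded, so polynomially many digits suffice. This proves the time bound.

By (1.4),

$$f(\widehat X)=\sum_j\big(f(y_jy_j^{\mathrm T})+c_j(y_j)\big)\le-\sum_{j=1}^nv_j+2n\eta . \tag{5.1}$$

Put $a(y)=\big(\sum_i(y^{\mathrm T}H_iy)^2\big)^{1/2}$, and define $W_{n+1}$ and $v_{n+1}$ as in step 1. Minimizing $f$ along the ray through $yy^{\mathrm T}$ gives

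$$-y^{\mathrm T}Cy\le\sqrt{v_j}\,a(y),\qquad y\in W_j . \tag{5.2}$$

The $v_j$ are nonincreasing. If $v_j>\eta$, then $f(y_jy_j^{\mathrm T})<0$, so $a(y_j)>0$ by (1.6). If some $v_j$ with $j\le n$ is at most $\eta$, then $v_{n+1}\le\eta$. In the proof below we use only the monotonicity of the $v_j$.

Let $X=YY^{\mathrm T}$ with $Y\in\mathbb R^{n\times n}$. The subspaces $U_j=\{z:Yz\in W_j\}$ are nested, and $U_j$ has codimension at most $d(j-1)$. Hence there is an orthonormal basis $z_1,\dots,z_n$ of $\mathbb R^n$ with $z_t\in U_{\lceil t/d\rceil}$. It can be chosen in the order $z_n,\dots,z_1$, because $\dim U_{\lceil t/d\rceil}\ge n-t+1$. Moreover,

$$\sum_ta(Yz_t)^2\le\sum_i\|Y^{\mathrm T}H_iY\|^2=\langle\varphi(X),X\rangle .$$

By (5.2) and the Cauchy–Schwarz inequality,

$$-\langle C,X\rangle\le\sum_t\sqrt{v_{\lceil t/d\rceil}}\;a(Yz_t)\le\Big(d\sum_{j=1}^nv_j\Big)^{1/2}\langle\varphi(X),X\rangle^{1/2}.$$

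Therefore $f(X)\ge-d\sum_{j=1}^nv_j$. Together with (5.1), this proves the theorem. □

*Completion of the proof of Theorem 2.* In case 1, we minimize a convex quadratic function over $\{X\succeq0:\mathrm{Tr}\,X\le\rho\}$ by the ellipsoid method [9].

In case 2, we may assume $H\ne0$. The matrix $H\otimes H$ is rational, so it is a positive rational multiple of $H'\otimes H'$ for a rational symmetric $H'$. Writing the multiplier as a sum of four rational squares gives a representation (1.3) with $l\le4$ and $d=1$. Theorem 13 then solves the problem.

In case 3, the promise (1.6) applied to rank-one rays gives $C\succ0$. By Assumption 1, $X=0$ is optimal. □

*Proof of Corollary 3.* Assumption 1 follows from (1.4). Write $H_i=P_i+K_i$, with $P_i$ symmetric and $K_i$ skew-symmetric. Then

$$L(Z)=\sum_i\big(P_iZP_i+K_iZK_i^{\mathrm T}\big),\qquad\langle L(Z),Z\rangle=\langle\varphi(Z),Z\rangle .$$

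The matrix $Q$ in the proof of Lemma 4 is positive semidefinite, and its range is spanned by the $P_i$ and $K_i$. Thus the three cases of Theorem 2 are the three cases listed. □

## 6. Problems with linear constraints

We return to (1.1)–(1.3), with arbitrary $l$ and $m$. Call $H=P+K$, with $P$ symmetric and $K$ skew-symmetric, *$k$-sectorial* if the Hermitian matrix $kP+\mathrm iK$ is positive semidefinite. Equivalently, the numerical range of $H$ lies in the sector $|\mathrm{Im}\,z|\le k\,\mathrm{Re}\,z$. Every matrix with a positive definite symmetric part is $k$-sectorial for some $k$.

For real symmetric $X$ and $G=P+\mathrm iK$, we have

$$\langle H^{\mathrm T}XH,X\rangle=\mathrm{Tr}(PXPX)-\mathrm{Tr}(KXKX)=\mathrm{Tr}(GXGX). \tag{6.1}$$

If $H$ is $1$-sectorial, this is $\|G^{1/2}XG^{1/2}\|^2$, which is convex. The next theorem gives the exact price of a wider sector. Its hardness proof adapts the connection between two-prover games and quadratic programming found in [3, 6].

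**Theorem 14.** Fix a rational $k>1$.

(a) Suppose that $C\succeq0$, that all $H_i=P_i+K_i$ are $k$-sectorial, and that (1.2) is feasible. Let $f'$ be the objective obtained by replacing each $H_i$ by $P_i+K_i/k$. Then $f'$ is convex. Every feasible $X$ with $f'(X)\le\inf f'+\varepsilon$ satisfies

$$f(X)\le\frac{1+k^2}2\,(\inf f+\varepsilon).$$

(b) It is NP-hard to approximate the optimal value within any constant factor less than $(1+k^2)/2$. This holds even if $C=0$, $l=1$, $H_1$ is a direct sum of copies of (1.7), the feasible set is bounded, and a positive definite feasible point is given.

*Proof.* (a) Convexity follows from (6.1). Consider one term and a matrix $X=YY^{\mathrm T}$. Put $\alpha=\|Y^{\mathrm T}PY\|^2$ and $\beta=\|Y^{\mathrm T}KY\|^2$. The two matrices $Y^{\mathrm T}(kP\pm\mathrm iK)Y$ are positive semidefinite, so the trace of their product, $k^2\alpha-\beta$, is nonnegative. Hence

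$$\alpha+\frac\beta{k^2}\le\alpha+\beta\le\frac{1+k^2}2\Big(\alpha+\frac\beta{k^2}\Big).$$

Since $\langle C,X\rangle\ge0$, we get $f'\le f\le\frac12(1+k^2)f'$ on the cone, and the claim follows.

(b) By [19], for some constant $c>0$ it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $c$ of the edges monochromatic.

Consider the following game. One player receives a uniformly random list $u$ of $t$ edges and must color each of them properly, so the set $\Lambda$ of answers has $6^t$ elements. The other player receives a list $v$ containing a random endpoint of each edge, and colors these vertices. The players win if their colors agree. Fix $\xi>0$. By Raz's parallel repetition theorem [20], there is a constant $t$ such that, for graphs of the second kind, no strategy wins with probability more than $\xi$.

For each $u$, let $\pi_u$ be an unknown probability distribution on $\Lambda$. We require that, for each $v$, all lists $u$ compatible with $v$ induce the same distribution $\pi_v$ on the colorings of $v$. Let $X$ be diagonal, with one block

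$$\mathrm{diag}(x,1-x),\qquad x=\pi_u(S),$$

for each $u$ and each nonempty proper subset $S$ of $\Lambda$. Let $M$ be the number of blocks.

The singletons $S$ express each $\pi_u$ in terms of $X$. Thus all these conditions are linear equations in $X$, together with $X\succeq0$. The feasible set is bounded, and the uniform distributions give a positive definite feasible point. With the coefficient (1.7), each block contributes

$$x^2+(1-x)^2+2k^2x(1-x)=1+2(k^2-1)\,x(1-x).$$

If the graph is 3-colorable, point masses give the optimal value $M$.

For a graph of the second kind, take any feasible point and let the players sample independently from $\pi_u$ and $\pi_v$. Given $u$ and $v$, they win with probability at least $\|\pi_u\|^2$. So the mean of $\|\pi_u\|^2$ over $u$ is at most $\xi$.

The mean of $\pi_u(S)(1-\pi_u(S))$ over all subsets $S$ is $(1-\|\pi_u\|^2)/4$. Removing the two trivial subsets does not decrease this mean. Therefore

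$$\min f\ge M\Big(1+\frac{(k^2-1)(1-\xi)}2\Big).$$

Since $\xi$ is arbitrary, the claim follows. □

The convex problem in part (a) is of the kind treated in [17], once its operator is replaced by its self-adjoint part. Thus, unless P = NP, a convex QSDP solver already gives the best constant factor available in polynomial time for this class. We have not proved that the factor $d$ in Theorem 13 is optimal when $d\ge2$.
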